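# Keeping the Pair Together: A Short Proof of the REFUEL Guarantee for Multi-turn RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

REFUEL (Gao et al., 2024b) trains a dialogue policy by regressing the difference in future reward between two responses. Its main theorem says that accurate regression suffices to compete with every covered policy. The original proof centers each response separately, recasts the update as mirror descent, and applies a regret bound. We give a half-page proof that works directly with the pair. It rests on one identity: an exponential moment of the regression's prediction equals the ratio of two consecutive policies. The argument is self-contained and uses no advantage function, partition function or KL divergence. The original proof also relies on a bound on the predictions that the theorem's statement omits. We show that this bound can be relaxed substantially but cannot be removed.

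## 1 Introduction

Regression-based methods for reinforcement learning from human feedback (RLHF) replace policy optimization with a sequence of least squares problems. REBEL (Gao et al., 2024a) does this for a single turn, and REFUEL (Gao et al., 2024b) for conversations of $H$ turns. After $T$ iterations with regression error $\epsilon$, some REFUEL iterate is within
$$O\Big(H\sqrt{1/T}+H\sqrt{C_{s;\pi^*}C_{y;\pi^*}\,\epsilon}\Big)$$
of every comparator $\pi^*$, where $C_{s;\pi^*}$ and $C_{y;\pi^*}$ measure coverage.

The algorithm is simple because it compares two responses at the same state, which cancels every quantity that depends on the state alone. The existing analysis brings those quantities back in order to use mirror descent, and must then control them.

Our observation is that the analysis can also be carried out on pairs. Draw one response from the comparator and one from the learner. The true difference between them measures the performance gap. The predicted difference is close to the true one by coverage. Finally, the predicted difference is small on average because probabilities cannot exceed one. We make three contributions.

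**1. We prove the REFUEL guarantee without mirror descent (Theorem 1).** The proof, given in full in Appendix A, computes with two random variables on one probability space. It has the hypotheses of the original proof and the same dependence on every parameter.

**2. We relax the bound on the predictions (Proposition 2).** For rewards in $[0,1]$, the predictions may be as large as $2\sqrt{T/\ln Y}$ with no loss in the rate, where $Y$ is the number of responses.

**3. We show that some such bound is necessary (Proposition 3).** Regression accuracy and coverage alone allow every iterate to remain suboptimal by a constant, whatever the learning rate.

## 2 Preliminaries

We use the model of Gao et al. (2024b). A conversation is a Markov decision process with $H$ turns and arbitrary stochastic transitions. The state $s$ is the transcript so far, so it determines the turn $h$. Each state has $Y\ge2$ available responses, and a bounded reward $r$ is paid at the end.

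For a policy $\pi$, let $J(\pi)$ be its expected reward and $d_h^\pi$ its state distribution at turn $h$. Let $Q^\pi(s,y)$ be the expected reward from answering $y$ at $s$ and following $\pi$ afterwards. We write $U[n]$ for the uniform distribution on $[n]=\{1,\dots,n\}$.

**Training pairs.** At iteration $t$, REFUEL draws $h\sim U[H]$, a state $s\sim d_h^{\pi_t}$, and two independent responses $y,y'\sim\pi_t(\cdot|s)$. We call the law of $(s,y,y')$ the *training distribution* $\mu_t$.

**Predictions and targets.** Given a learning rate $\eta>0$, REFUEL chooses $\pi_{t+1}$ by least squares so that the prediction
$$D_t(s,y,y')=\frac1\eta\left(\ln\frac{\pi_{t+1}(y|s)}{\pi_t(y|s)}-\ln\frac{\pi_{t+1}(y'|s)}{\pi_t(y'|s)}\right)$$
fits rollout estimates of the target
$$G_t(s,y,y')=Q^{\pi_t}(s,y)-Q^{\pi_t}(s,y').$$
All iterates have full support, as the logarithms require. We fix a realized sequence $\pi_1,\dots,\pi_{T+1}$ throughout.

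### 2.1 The Overhead of the Mirror Descent Analysis

Gao et al. (2024b, Appendix A) introduce values, advantages, a regression residual and its on-policy mean. From these they build a surrogate advantage $A^t$ for which the update is an exact mirror descent step. They then combine three lemmas:

- the performance difference lemma;
- a variance identity that converts error on pairs into error on single centered responses;
- a regret bound, proved by a KL recursion and an estimate of the log-partition function.

The regret bound assumes $|A^t(s,y)|\le C$ everywhere. This hypothesis is absent from the statement of their theorem, whose $O(\cdot)$ absorbs both $C$ and $\sqrt{\ln Y}$. Their argument ends with the bound
$$2CH\sqrt{\ln Y/T}+H\sqrt{C_{s;\pi^*}C_{y;\pi^*}\,\epsilon/2}.\tag{1}$$

The variance identity is needed only because the pair has been split. We dispense with it, and we replace the surrogate and its regret bound with the identity below.

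## 3 Analyzing REFUEL on Pairs

Exponentiate the prediction and average over the second response. The factor $\pi_t(y'|s)$ cancels, leaving
$$\mathbb E_{y'\sim\pi_t(\cdot|s)}\,e^{-\eta D_t(s,y,y')}
=\frac{\pi_t(y|s)}{\pi_{t+1}(y|s)}\sum_{y'}\pi_{t+1}(y'|s)
=\frac{\pi_t(y|s)}{\pi_{t+1}(y|s)}.\tag{2}$$
This holds for any two policies with full support, however well or badly the regression was solved.

### 3.1 Intuitive Explanation of the Proof

The probability of a response $y$ starts at $1/Y$ and never exceeds $1$. The right side of (2) must therefore average at least $1-\ln Y/T$ over the iterations. For small $\eta$, the left side is about $1-\eta\,\mathbb E D_t$.

So no response can be predicted to beat the learner by much more than $\ln Y/(\eta T)$ on average. This includes the comparator's responses, on which coverage makes the predictions accurate.

### 3.2 The formal guarantee and its relation to the original

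The first two assumptions are those stated by Gao et al. (2024b).

**Assumption 1 (Regression).** For every $t\in[T]$, $\ \mathbb E_{\mu_t}(D_t-G_t)^2\le\epsilon$.

**Assumption 2 (Coverage).** A comparator $\pi^*$ is *covered* if there are finite $C_{s;\pi^*},C_{y;\pi^*}$ such that, for all $t\in[T]$ and all $h,s,y$,
$$d_h^{\pi^*}(s)\le C_{s;\pi^*}\,d_h^{\pi_t}(s),\qquad \pi^*(y|s)\le C_{y;\pi^*}\,\pi_t(y|s).$$

The third is the hypothesis used in their proof.

**Assumption 3 (Bounded predictions).** There is a $B>0$ such that $|D_t(s,y,y')|\le B$ for all $t\in[T]$ and all $s,y,y'$.

To see the correspondence, note that their surrogate simplifies to $A^t(s,y)=\mathbb E_{y'\sim\pi_t(\cdot|s)}D_t(s,y,y')$. Hence $D_t(s,y,y')=A^t(s,y)-A^t(s,y')$. Their condition gives Assumption 3 with $B=2C$, and Assumption 3 gives their condition with $C=B$.

**Theorem 1.** *Let $\pi_1$ be uniform, let $\eta>0$, and suppose Assumptions 1 and 3 hold. Let $\hat\pi$ maximize $J$ among $\pi_1,\dots,\pi_T$. Then every $\pi^*$ satisfying Assumption 2 obeys*
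$$J(\pi^*)-J(\hat\pi)\le H\left(\frac{\ln Y}{\eta T}+\eta B^2+\sqrt{C_{s;\pi^*}C_{y;\pi^*}\,\epsilon}\right).$$
*In particular, for $\eta=B^{-1}\sqrt{\ln Y/T}$,*
$$J(\pi^*)-J(\hat\pi)\le 2BH\sqrt{\frac{\ln Y}{T}}+H\sqrt{C_{s;\pi^*}C_{y;\pi^*}\,\epsilon}.$$

This is the main theorem of Gao et al. (2024b) with its hidden factors written out. A single iterate serves all comparators, and $T$ is unrestricted. The bound matches (1) up to numerical factors of $2$ and $\sqrt2$, and a remark in Appendix A recovers those too.

#### 3.2.1 The rate survives much larger predictions

The optimization term in (1) grows linearly with the largest prediction at any state and response. Our proof involves the second moment of the prediction, which Assumptions 1 and 2 already control.

**Proposition 2.** *Let $\pi_1$ be uniform, $r\in[0,1]$ and $\eta=\frac12\sqrt{\ln Y/T}$. Suppose Assumption 1 holds, and Assumption 3 holds with $B=2\sqrt{T/\ln Y}$. Then every $\pi^*$ satisfying Assumption 2 obeys*
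$$J(\pi^*)-J(\hat\pi)\le4H\sqrt{\frac{\ln Y}{T}}+H\sqrt{C_{s;\pi^*}C_{y;\pi^*}\,\epsilon}.$$

For predictions of this size, (1) is of order $H$ and says nothing.

#### 3.2.2 The bound on the predictions cannot be dropped

**Proposition 3.** *For every $T\ge2$ there is a problem with $H=1$, one prompt, $Y=2T^3$ responses and rewards in $\{0,1\}$, together with a comparator $\pi^*$, that has the following property. For every $\eta>0$, some sequence of policies starting from the uniform one satisfies Assumptions 1 and 2 with*
$$\epsilon=\frac{(1+3\ln T)^2}{T},\qquad C_{s;\pi^*}=1,\qquad C_{y;\pi^*}=2,$$
*and yet $J(\pi^*)-J(\pi_t)\ge1/4$ for all $t\in[T]$.*

Here $\sqrt{1/T}+\sqrt{C_{s;\pi^*}C_{y;\pi^*}\epsilon}=O(\ln T/\sqrt T)$ and $\ln Y=O(\ln T)$. Assumptions 1 and 2 alone therefore cannot give the guarantee, even if its $O(\cdot)$ hides any power of $\ln Y$. Both propositions are proved in Appendix B.

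## 4 Related Work

**Regression-based policy optimization.** The algorithm and the theorem are due to Gao et al. (2024b), whose analysis extends that of REBEL (Gao et al., 2024a). These two are the closest earlier works. Huang et al. (2026) treat an on-policy variant of REBEL as approximate policy mirror descent, and obtain end-to-end guarantees for softmax linear policies in contextual bandits. Xu et al. (2026) study related regression updates, with error estimates that also depend on bounds on log-ratios.

**Analyses of policy mirror descent.** Equation (3) below is the performance difference lemma of Kakade and Langford (2002), which we reprove in paired form. Combining it with a regret bound at each state goes back to Even-Dar et al. (2009). Agarwal et al. (2021) give a short KL-potential argument for natural policy gradient with smooth parametrizations, and transfer the error by coverage as we do. Recent analyses use the three-point KL inequality (Setlur et al., 2026) or a log-partition potential (Li et al., 2026). Our proof needs neither a parametrization nor a representation of the update as mirror descent.

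**Exponential weights.** Telescoping the log-probability of a fixed action is the classical idea behind exponential weights (Vovk, 1990; Littlestone and Warmuth, 1994; Freund and Schapire, 1997). Identity (2) is the normalization of that update, with all losses measured relative to the loss of $y$. Inequality (6) is in the spirit of the second-order bounds of Cesa-Bianchi et al. (2007) and Gaillard et al. (2014). We claim none of these ingredients. Our contribution is to notice that these relative losses are exactly what REFUEL regresses, so that the whole proof can run on one distribution over pairs.

## 5 Conclusion and Limitations

The REFUEL guarantee follows from three elementary facts about one comparator response and one learner response. Like the original, our result takes regression accuracy and coverage as given. It also retains a bound on the predictions. Proposition 3 shows that such a bound is needed for a guarantee polylogarithmic in $Y$. It does not address guarantees with arbitrary dependence on $Y$.

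## A Proof of Theorem 1

Fix a covered $\pi^*$ and put $\delta=\sqrt{C_{s;\pi^*}C_{y;\pi^*}\epsilon}$. Draw $h\sim U[H]$, $s\sim d_h^{\pi^*}$ and $y\sim\pi^*(\cdot|s)$. Draw $t\sim U[T]$ independently of these, and then $y'\sim\pi_t(\cdot|s)$. Write $D=D_t(s,y,y')$ and $G=G_t(s,y,y')$. We verify below that
$$J(\pi^*)-\mathbb E\,J(\pi_t)=H\,\mathbb E\,G,\tag{3}$$
$$\mathbb E\,(G-D)^2\le\delta^2,\tag{4}$$
$$\mathbb E\,e^{-\eta D}\ge1-\frac{\ln Y}{T}.\tag{5}$$

If $\eta B\le1$, then (5) and the inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ give
$$\mathbb E\,D\le\frac{\ln Y}{\eta T}+\eta\,\mathbb E\,D^2.\tag{6}$$
If $\eta B>1$, then $\mathbb E\,D\le B\le\eta B^2$. In both cases $\mathbb E\,D\le\ln Y/(\eta T)+\eta B^2$. By (4), $\mathbb E\,G\le\mathbb E\,D+\delta$. Since $J(\hat\pi)\ge\mathbb E\,J(\pi_t)$, the theorem follows from (3).

**Proof of (3).** Fix $t$, and let $J_h$ be the expected reward when $\pi^*$ plays the first $h$ turns and $\pi_t$ plays the rest. The conversations defining $J_h$ and $J_{h-1}$ differ only in who answers at turn $h$, so $J_h-J_{h-1}=\mathbb E[G\mid t,h]$. Sum over $h$, use $J_0=J(\pi_t)$ and $J_H=J(\pi^*)$, and average over $t$.

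**Proof of (4).** Given $t$, the triple $(s,y,y')$ has law
$$\tfrac1H\,d_h^{\pi^*}(s)\,\pi^*(y|s)\,\pi_t(y'|s)\le C_{s;\pi^*}C_{y;\pi^*}\,\mu_t(s,y,y')$$
by Assumption 2. Now apply Assumption 1.

**Proof of (5).** Given $(s,y)$, the index $t$ is still uniform. Identity (2) and the inequality $x\ge1+\ln x$ give
$$\mathbb E\big[e^{-\eta D}\mid s,y\big]=\frac1T\sum_{t=1}^T\frac{\pi_t(y|s)}{\pi_{t+1}(y|s)}\ge1+\frac1T\ln\frac{\pi_1(y|s)}{\pi_{T+1}(y|s)}\ge1-\frac{\ln Y}{T}.\qquad\blacksquare$$

**Remark (numerical constants; not needed for Theorem 1).** Two standard refinements recover (1).

First, Hoeffding's lemma (Hoeffding, 1963) states that $\ln\mathbb E e^{-\eta X}\le-\eta\,\mathbb EX+\eta^2B^2/8$ when $X$ lies in an interval of length $B$. It applies to $D_t(s,y,\cdot)$ because $D_t(s,y,y')-D_t(s,y,y'')=D_t(s,y'',y')$. Taking logarithms in (2) and averaging gives $\mathbb E\,D\le\ln Y/(\eta T)+\eta B^2/8$. For $B=2C$ and the original rate $\eta=C^{-1}\sqrt{\ln Y/T}$, this bound is $\frac32C\sqrt{\ln Y/T}$.

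Second, $G_t-D_t$ has the form $v(s,y)-v(s,y')$. Under $\mu_t$, averaging it over $y'$ therefore halves its second moment, which is the variance identity of Gao et al. (2024b). Changing measure after this averaging gives $\mathbb E(G-D)\le\delta/\sqrt2$.

## B Proofs of the Boundedness Propositions

### B.1 Proof of Proposition 2

We keep the notation of Appendix A. If $\delta\ge1$, the claim holds because the gap is at most $1$. Otherwise, $|G|\le1$ and (4) give $(\mathbb E\,D^2)^{1/2}\le1+\delta\le2$. Since $\eta B=1$, inequality (6) applies and yields
$$\mathbb E\,D\le\frac{\ln Y}{\eta T}+4\eta=4\sqrt{\frac{\ln Y}{T}}.$$
Conclude from (3) and (4) as before. $\blacksquare$

### B.2 Proof of Proposition 3

Let $m=T^3$. Take $m$ good responses with reward $1$ and $m$ bad responses with reward $0$, and let $\pi^*$ be uniform on the good ones. In both cases below, each good response keeps probability at least $1/(2m)$. Assumption 2 thus holds with $C_{s;\pi^*}=1$ and $C_{y;\pi^*}=2$.

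**Case $\eta\le1/T$.** Take $\pi_t(y)\propto e^{\eta(t-1)r(y)}$. The regression error is zero. For $t\le T$, the bad responses have total probability $1/(1+e^{\eta(t-1)})\ge1/(1+e)>1/4$.

**Case $\eta>1/T$.** Choose distinct bad responses $b_1,\dots,b_T$. To obtain $\pi_{t+1}$ from $\pi_t$, leave the good responses unchanged, multiply the probability of each bad response by $e^{-\eta}$, and add the released mass to $b_t$. The bad responses always have total probability $1/2$, so every iterate has gap $1/2$.

It remains to bound the regression error. The quantity
$$\frac1\eta\ln\frac{\pi_{t+1}(y)}{\pi_t(y)}-r(y)$$
equals $-1$ for every $y\ne b_t$. Write its value at $b_t$ as $-1+\kappa_t$. We have $\pi_t(b_t)=e^{-\eta(t-1)}/(2m)$ and $e^{-\eta}\pi_t(b_t)\le\pi_{t+1}(b_t)\le1/2$, so
$$0\le\kappa_t\le\frac1\eta\ln\big(me^{\eta t}\big)\le T(1+\ln m).$$
The residual $D_t-G_t$ vanishes unless exactly one of $y,y'$ is $b_t$, in which case it equals $\pm\kappa_t$. This event has probability at most $2\pi_t(b_t)\le1/m$ under $\mu_t$. Hence
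$$\mathbb E_{\mu_t}(D_t-G_t)^2\le\frac{T^2(1+\ln m)^2}{m}=\frac{(1+3\ln T)^2}{T}.\qquad\blacksquare$$
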